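# Optimistic Rates for Every Distribution: A Characterization of One-Sided Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimistic rate is a one-sided statement: no predictor in a class has training loss far below its population loss. Zhou, Koehler, Sutherland and Srebro (2021) proved a sharp optimistic rate for Gaussian linear regression, and suggested that Rademacher complexity might carry their theory to other data. We show that Rademacher complexity accounts for *every* bound of this kind, once each loss function is replaced by a suitable pointwise smaller one. For every distribution, class, loss and sample size, the best bound obtained in this way matches the expected one-sided generalization gap up to an absolute constant. A high-probability version gives a necessary and sufficient condition for an optimistic rate, with no convexity or tail assumption and no logarithmic loss. Under a second moment condition on the losses, the method also reproduces the exact constants of any valid bound, to any fixed accuracy, from a constant factor more samples. These results give a finite-sample form of the theorem of Vapnik and Chervonenkis on one-sided convergence.

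## 1 Introduction

Uniform convergence is well understood in its two-sided form. The expected largest absolute difference between training loss $\hat L$ and population loss $L$ is within a factor of two of the Rademacher complexity of the centered loss class. Bednorz and Martynek (2022), settling a conjecture of Talagrand, described the structure of all classes for which it is small.

A generalization bound needs only one side of this difference, and the two sides can behave very differently. The small-ball method exploits this for heavy-tailed data (Mendelson, 2015; see also Oliveira, 2016). The distinction also matters in the debate about interpolation learning. Two-sided uniform convergence can fail there (Nagarajan and Kolter, 2019; Zhou et al., 2020), and two kinds of repair have been proposed. One applies classical uniform convergence to a surrogate class (Negrea et al., 2020). The other uses one-sided bounds that depend on the training error (Koehler et al., 2021). Building on Srebro et al. (2010), Zhou et al. (2021) showed that the optimistic rate

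$$L(h)\le\Big(\sqrt{\hat L(h)}+R(h)\Big)^2\qquad\text{for all }h \tag{1}$$

explains both benign overfitting and classical regularization in Gaussian linear regression. There $R$ is essentially a Gaussian width divided by $\sqrt n$, and for convex classes a localized width is optimal.

Zhou et al. left open how to formulate such a theory without Gaussian data. Later work treats more general losses with Gaussian features (Zhou et al., 2022, 2023), or particular interpolators under other designs (Barzilai and Shamir, 2026; Kur and Bizeul, 2026). Gaussian width itself cannot be the general answer (Zhou et al., 2023; Fu et al., 2026). The only general characterization of one-sided convergence that we know is due to Vapnik and Chervonenkis (1991). They showed that a bounded class converges on one side exactly when it is approximated from below by classes of small entropy per sample point. Their theorem concerns a fixed class as $n\to\infty$. It gives no rate, and it does not apply when the complexity grows with $n$, as it must for interpolation of noisy labels.

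In this paper we characterize one-sided uniform convergence at each sample size. The relevant argument has two steps: lower each loss function, then symmetrize. Section 3 shows that this argument recovers every uniform generalization bound up to an absolute constant, for any data distribution. The reason is structural. A class with a small one-sided gap always splits into a simple part and a spiky part, much as Bartlett et al. (2021) describe for benign overfitting, and only the downward spikes need to be counted on the sample. Section 4 gives applications. Since constants matter in interpolation learning, Section 5 shows that they can be recovered too, from a proportionally larger sample, and that some increase in sample size is unavoidable.

## 2 Problem Setting

**Notation.** The letters $C,c$ denote positive absolute constants whose values may change. We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. Given i.i.d. points $z_1,\dots,z_n$ with law $P$, let $Pf=\mathbb Ef(z_1)$ and $P_nf=\frac1n\sum_if(z_i)$. For a countable class $\mathcal F$, define

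$$\Delta_n(\mathcal F)=\mathbb E\sup_{f}\,(Pf-P_nf)_+,\qquad \mathcal R_n(\mathcal F)=\mathbb E\sup_f\Big|\frac1n\sum_{i=1}^n\varepsilon_if(z_i)\Big|,\qquad W(\mathcal F)=\mathbb E\sup_f|\mathbb G(f)|.$$

Here the $\varepsilon_i$ are independent random signs, and $\mathbb G$ is the centered Gaussian process with covariance $P(ff')$. We call these quantities the *one-sided gap*, the *Rademacher complexity* and the *Gaussian width*. Classes are indexed families, so repetitions are allowed.

**Data model.** The law $P$ is an arbitrary Borel probability measure on a Polish space $\mathcal Z$. Each hypothesis $h$ in a countable set $\mathcal H$ has a Borel loss function $\ell_h\ge0$. We write $L(h)=P\ell_h\in(0,\infty)$ and $\hat L_n(h)=P_n\ell_h$. Countability serves only to avoid questions of measurability. In linear regression one takes a dense subset of the predictors.

A family $(g_h)$ of integrable functions is a family of *minorants* if $g_h\le\ell_h$ pointwise for each $h$.

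**Generalization bounds.** We say that $\Gamma:\mathcal H\to[0,\infty)$ is *$(n,\delta)$-valid* if, with probability at least $1-\delta$,

$$L(h)\le\hat L_n(h)+\Gamma(h)\qquad\text{for all }h\in\mathcal H.$$

The function $\Gamma$ may depend on $P$. Bounds that depend on the training error can therefore be put in this form by solving for $\hat L_n(h)$. For instance, (1) corresponds to $\Gamma=L-(\sqrt L-R)_+^2$.

## 3 One-Sided Symmetrization Theory

For any minorants we have $L(h)-\hat L_n(h)\le P(\ell_h-g_h)+(P-P_n)g_h$. Symmetrization then gives

$$\Delta_n(\{\ell_h\})\le\sup_hP(\ell_h-g_h)+2\,\mathcal R_n(\{g_h-L(h)\}). \tag{2}$$

The textbook bound takes $g_h=\ell_h$, and the usual treatment of heavy tails takes $g_h=\ell_h\wedge\tau_h$ for constants $\tau_h$. Both choices can fail badly, even in linear regression with bounded features.

**Example 1.** Let $b$ be a fair bit and let $j$ be independent and uniform on $[n^3]$. Put $x=(b,(1-b)e_j)$ and $y=0$. The predictors $w_A=(1,\mathbf 1_A)$ with $|A|\le n$ have squared loss $\ell_A=b+(1-b)\mathbf 1\{j\in A\}$. The minorant $g_A=b$ shows that the one-sided gap is $O(n^{-1/2})$.

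Truncation at a level $\tau_A\in[0,1]$ instead gives $\tau_A\ell_A$. If some $\tau_A<1/2$, the first term of (2) exceeds $1/4$. Otherwise, the choice $A=\{j_i:\varepsilon_i=1\}$ shows that the Rademacher complexity is at least $1/8-o(1)$.

### 3.1 Main Bound

Our main result is that (2) can always be reversed.

**Theorem 1.** *Let $\mathcal F$ be a countable class of integrable functions with $Pf=0$, and suppose $\Delta=\Delta_n(\mathcal F)$ is finite. There are bounded functions $s_f$ such that*

$$\sup_fP|f-s_f|\le C\Delta,\qquad \mathcal R_n(\{s_f\})+\frac{W(\{s_f\})}{\sqrt n}\le C\Delta, \tag{3}$$

$$\mathbb E\sup_fP_n(s_f-f)_+\le C\Delta. \tag{4}$$

*Consequently, for every distribution, every loss class and every $n$,*

$$\Delta_n(\{\ell_h\})\ \le\ \inf_{g_h\le\ell_h}\Big\{\sup_hP(\ell_h-g_h)+2\,\mathcal R_n(\{g_h-L(h)\})\Big\}\ \le\ C\,\Delta_n(\{\ell_h\}). \tag{5}$$

The functions $s_f$ form the simple part of the class and converge uniformly on both sides. The remainder $f-s_f$ is small in the population but may be large on the sample. By (4), its downward part is small on the sample as well. The minorant $f\wedge s_f$ discards the upward part.

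Appendix B contains the proof, which we outline here.

*Proof sketch.* Draw $n$ pairs of points and choose one point from each pair by a coin flip. The Rademacher complexity of the whole class on these pairs may be large. However, there is a subclass, depending on the pairs, that has complexity $O(\Delta)$ and contains each fixed $f$ with probability at least $3/4$.

The theorem of Bednorz and Latała (2014) describes the geometry of this subclass on the sample. We transfer that description to the population, which requires only that each fixed function be present with good probability. Chaining with adaptive truncation then produces $s_f$. Finally, a leave-one-out argument shows that upward spikes cannot hide downward ones, and this gives (4). ∎

The transfer to the population follows Bednorz and Martynek (2022), including their use of a convexity argument of Fernique; see also Talagrand (2021). Adaptive truncation goes back to Ossiander (1987). The theorem of Bednorz and Martynek starts from a bound on the Rademacher complexity of the entire class, which is unavailable here by Example 1. The random subclass and the leave-one-out argument remove that hypothesis.

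### 3.2 High-Probability Bounds and Optimistic Rates

To allow bounds that vary with $h$, we normalize by $\Gamma(h)$. To reach a given confidence, we also record the two quantities that enter Talagrand's concentration inequality.

**Definition 1.** Let $p=\log(1/\delta)$ and $\Gamma>0$. An *$(n,\delta)$-certificate* for $\Gamma$ is a family of minorants for which the functions $\bar g_h=(g_h-L(h))/\Gamma(h)$ satisfy

$$P\bar g_h\ge-1,\qquad \mathcal R_n(\{\bar g_h\})\le1,\qquad |\bar g_h|\le n/p,\qquad P\bar g_h^2\le n/p.$$

**Theorem 2.** *Let $0<\delta\le1/30$.*

*(a) If $\Gamma$ has an $(n,\delta)$-certificate, then $C\Gamma$ is $(n,\delta)$-valid.*

*(b) If $\Gamma$ is $(n,\delta)$-valid, then $C\big(\Gamma+L\log(1/\delta)/n\big)$ has an $(n,\delta)$-certificate.*

Part (a) is the standard argument. Part (b) applies to any valid bound, however it was proved. Its extra term is of lower order than the term $L\sqrt{\log(1/\delta)/n}$ that already appears in the Gaussian bound of Zhou et al. (2021).

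**Corollary 1.** *Let $0<\delta\le1/30$ and $R:\mathcal H\to(0,\infty)$. If $R\sqrt L$ has an $(n,\delta)$-certificate, then the optimistic rate (1) holds with probability at least $1-\delta$, with $CR$ in place of $R$. Conversely, if (1) holds with probability at least $1-\delta$, then $R'\sqrt L$ has an $(n,\delta)$-certificate, where*

$$R'=C\Big(R+\frac{\log(1/\delta)}n\sqrt L\Big).$$

Thus, up to constants and this lower-order term, the complexity functionals that can appear in an optimistic rate are exactly those certified by minorants.

### 3.3 Special Case: Pure Memorization

The downward spikes contribute to the gap with constant exactly one.

**Proposition 1.** *For any countable class $\mathcal F$ of integrable functions and any integrable functions $s_f$,*

$$\mathbb E\sup_fP_n(s_f-f)_+-\mathcal E\ \le\ \Delta_n(\mathcal F)\ \le\ \mathbb E\sup_fP_n(s_f-f)_++\mathcal E,$$

*whenever $\mathcal E=2\sup_fP|f-s_f|+2\mathcal R_n(\{s_f\})$ is finite.*

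This is the relevant case for benign overfitting. Suppose all losses in the class are within $o(1)$ of a fixed loss $\ell_{h^*}$ in $L^1(P)$, and take $s_f=\ell_{h^*}$. Then

$$\Delta_n(\{\ell_h\})=\mathbb E\sup_hP_n(\ell_{h^*}-\ell_h)_++o(1).$$

To compute how much noise such a class can fit, one may ignore all training points on which a predictor does worse than $h^*$.

## 4 Applications

The corollaries in this section are proved in Appendix C.

### 4.1 The Theorem of Vapnik and Chervonenkis

The quantity $\mathcal R_m$ is nonincreasing in $m$. So (5) shows that $\Delta_n\to0$ if and only if, for every $\gamma>0$, there are minorants with

$$\sup_hP(\ell_h-g_h)\le\gamma\qquad\text{and}\qquad\lim_{m\to\infty}\mathcal R_m(\{g_h-L(h)\})\le\gamma.$$

This is the criterion of Vapnik and Chervonenkis (1991), with Rademacher complexity in place of entropy. Theorem 1 removes their boundedness assumption and identifies the rate of convergence.

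### 4.2 Union Bounds Suffice

Park and Pham (2024) proved that the upper tail of a nonnegative empirical process, above a constant times its expected supremum, is always explained by a union bound. Combining their result with Theorem 1 gives the corresponding statement for generalization gaps.

**Corollary 2.** *Let $\mathcal H$ be finite and $\Delta=\Delta_n(\{\ell_h\})>0$. There are fixed functions $u_j$ and numbers $t_j$ such that*

$$\Big\{\max_h\big(L(h)-\hat L_n(h)\big)>C\Delta\Big\}\subseteq\bigcup_j\{P_nu_j\ge t_j\},\qquad\sum_j\Pr(P_nu_j\ge t_j)\le\frac34.$$

### 4.3 Gaussian Width as a Lower Bound in Linear Regression

The width estimate in (3) yields lower bounds for designs that are far from Gaussian.

**Corollary 3.** *Let $y=\langle w^*,x\rangle+\xi$, where $x\in\mathbb R^d$ has second moment matrix $\Sigma$, and $\xi$ is centered, square-integrable and independent of $x$. Suppose $\mathbb E|\langle u,x\rangle|\ge c_0\|\Sigma^{1/2}u\|_2$ for all $u$, with $c_0>0$. Then for the squared loss and any bounded countable set $\mathcal K\subset\mathbb R^d$,*

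$$\mathbb E\sup_{w\in\mathcal K}\big(L(w)-\hat L_n(w)\big)_+\ \ge\ \frac{c\,c_0\,\mathbb E|\xi|}{\sqrt{n+d}}\ \mathop{\mathbb E}_{H\sim N(0,I_d)}\sup_{w\in\mathcal K}\langle H,\Sigma^{1/2}w\rangle.$$

For noise level $\sigma$ and predictors near $w^*$, the leading term of the gap in Zhou et al. (2021) is $2\sigma/\sqrt n$ times the Gaussian width. When $d=O(n)$, a term of this order is therefore present for every design and noise whose first and second moments are comparable. No convexity is needed.

## 5 Sharp Constants: the Optimality of Symmetrization

For an interpolator, the gap is the entire population loss. In that regime, losing a constant factor can turn a useful bound into a trivial one. We now show that the loss can be moved from the bound to the sample size.

Let $\mathcal F$ be a countable class of nonnegative functions. Let $\phi:\mathcal F\to\mathbb R$ be bounded; we view $\phi_f$ as a claimed lower bound on $P_nf$. Define

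$$\mathrm{Dev}_n(\phi)=\mathbb E\sup_f\,[\phi_f-P_nf],\qquad \mathrm{Sym}_m(\phi)=\inf_{0\le g_f\le f}\mathbb E\sup_f\Big[\phi_f-Pg_f+\frac2m\sum_{i=1}^m\varepsilon_ig_f(z_i)\Big].$$

The first quantity is the expected violation of the claim. The second is the best estimate of that violation obtainable by lowering and symmetrizing.

**Theorem 3.** *Suppose $Pf^2\le\kappa$ for all $f\in\mathcal F$, where $\kappa\ge1$. For every $\gamma\in(0,1)$, every $n$, and every $m\ge C(\kappa/\gamma^2)^8\,n$,*

$$\mathrm{Dev}_m(\phi)\ \le\ \mathrm{Sym}_m(\phi)\ \le\ \mathrm{Dev}_n(\phi)+\gamma.$$

The factor $m/n$ does not depend on the class, the dimension or $n$. The proof, in Appendix D, does not use Theorem 1.

*Proof sketch.* By a minimax argument, it suffices to construct minorants against one randomly selected function $F$, which may depend on the large sample. Reveal $F$ at a random number of fresh points, and let $\tilde F(z)$ be a low conditional quantile of $F(z)$. The minorant is the average of $F\wedge\tilde F$ over these fresh points.

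The function $\tilde F$ generalizes because it carries little information. To show that the minorant is not too small, we build a shorter, nearly i.i.d. sample on which $F$ itself takes these lowered values. We keep sample points where $F<\tilde F$, and replace the others by fresh points where $F\le\tilde F$. ∎

Revealing a random number of values is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). Blanc and Valiant (2025) use a related combination of pinning and subsampling to compare statistical adversaries.

### 5.1 Optimistic Rates with the Same Complexity Term

**Corollary 4.** *Suppose $P\ell_h^2\le\kappa L(h)^2$ for all $h$. Given $R\ge0$, let $f_h=\ell_h/L(h)$ and $\phi_h=\big(1-R(h)/\sqrt{L(h)}\big)_+^2$.*

*(a) If (1) holds with probability at least $1/2$ at sample size $n$, then $\mathrm{Sym}_m(\phi)\le\gamma+\sqrt{\kappa/n}$ for $\gamma$ and $m$ as in Theorem 3.*

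*(b) If $\mathrm{Sym}_m(\phi)\le\gamma'$ with $\gamma'\ge0$, then with probability at least $1-\delta$, for all $h$,*

$$(1-\beta)_+^2\,L(h)\le\Big(\sqrt{\hat L_m(h)}+R(h)\Big)^2,\qquad\beta=\Big(\gamma'+2\sqrt{\kappa\log(1/\delta)/m}\Big)^{1/2}.$$

Gaussian regression has $\kappa=3$. The same proof with constant $\phi$ applies to restricted eigenvalue bounds $P_n\langle w,x\rangle^2\ge\lambda P\langle w,x\rangle^2$, over any set of directions and for any design of bounded kurtosis. In this sense the small-ball method, with general minorants in place of constant thresholds, has optimal sample complexity up to a factor depending only on the kurtosis and the accuracy in $\lambda$.

### 5.2 Extra Samples Are Necessary

**Proposition 2.** *Let $(j,y)$ be uniform on $[d]\times\{\pm1\}$, and let $\mathcal F$ consist of the zero-one losses of all classifiers $h:[d]\to\{\pm1\}$. For $2\le n\le d/2$ and $1\le m\le d/2$,*

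$$\mathrm{Dev}_n(0)\le-\frac{n-1}{8d},\qquad\mathrm{Sym}_m(0)\ge0.$$

So Theorem 3 fails with $m=n$, and $m/n$ must be at least of order $1/\gamma$.

The example also separates symmetrization from uniform convergence of exact interpolators. By the birthday bound, $n=C\sqrt d$ samples rule out every interpolator with probability at least $1/2$. Symmetrization needs order $n^2$ samples to certify any positive training error.

For zero-one losses the separation is at most polynomial. If no hypothesis in a class interpolates, with probability at least $1/2$ at sample size $n$, then $\mathrm{Dev}_n(0)\le-1/(2n)$. Theorem 3 with $\gamma=1/(4n)$ then gives $\mathrm{Sym}_m(0)<0$ for some $m$ polynomial in $n$.

## 6 Discussion

Beyond Gaussian data, the role of local Gaussian width is played by the Rademacher complexity of the best family of minorants. It determines the one-sided gap and the best optimistic rate up to constants. In particular, the two repairs to uniform convergence described in the introduction are closely linked: every one-sided uniform bound comes, up to constants, from two-sided convergence of a surrogate class.

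These results have two limitations. First, the minorants depend on the distribution, and we give no procedure for computing them from data. Second, proving benign overfitting requires the exact constant at the original sample size. Proposition 2 shows that symmetrization cannot always deliver this, so Gaussian comparison remains the sharper tool where it applies.

We do not know whether the two main theorems have a common strengthening. This would say that the infimum in (5), evaluated at sample size $C(\gamma)n$, is at most $(1+\gamma)\Delta_n$ with no moment assumption. We have also made no attempt to optimize the exponent in Theorem 3.

## Appendix A Preliminaries

Besides textbook inequalities, we use the following published results.

**Theorem 4** (Bednorz and Latała, 2014, combined with the majorizing measure theorem; see Talagrand, 2021). *Let $T$ be a finite family of vectors in $\mathbb R^n$ with $\mathbb E\max_{t\in T}\langle\varepsilon,t\rangle\le B$. There are decompositions $t=a_t+b_t$, and partitions of $T$ into at most $2^{2^k}$ cells for $k\ge0$, such that for all $t$,*

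$$\|b_t\|_1\le CB,\qquad\sum_{k\ge0}2^{k/2}\operatorname{diam}_2\{a_{t'}:t'\in A_k(t)\}\le CB.$$

*Here $A_k(t)$ is the cell of the $k$th partition that contains $t$.*

**Theorem 5** (Feige, 2006). *If $X$ is a sum of independent nonnegative variables, each of mean at most $t>0$, then $\Pr(X<\mathbb EX+t)\ge1/13$.*

**Theorem 6** (Talagrand's inequality; Bousquet, 2002). *Let $Z=\sup_g|P_ng-Pg|$, over a countable class with $|g|\le b$ and $Pg^2\le v$. With probability at least $1-e^{-p}$, we have $Z\le C\big(\mathbb EZ+\sqrt{vp/n}+bp/n\big)$.*

**Theorem 7** (Boucheron et al., 2003). *Let $Z$ be a function of independent $z_1,\dots,z_n$, and let $Z^{(i)}$ result from resampling $z_i$. If $\mathbb E\big[\sum_i(Z-Z^{(i)})_+^2\mid z_1,\dots,z_n\big]\le v$ almost surely, then $\operatorname{Var}Z\le v$ and $\Pr(Z>\mathbb EZ+t)\le e^{-t^2/(4v)}$ for $t>0$.*

**Theorem 8** (Park and Pham, 2024; used only for Corollary 2). *Let $Z=\max_fP_nf$, over a finite class of bounded nonnegative Borel functions, with $\mathbb EZ>0$. The event $\{Z\ge C\,\mathbb EZ\}$ is covered by events $\{P_nu_j\ge t_j\}$ whose probabilities sum to at most $1/2$.*

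We also need three elementary lemmas.

**Lemma 1** (Leave one out). *For $h$ in a finite set, let $a_h\in\mathbb R$, and let $b_h,c_h\ge0$ be integrable functions with $b_hc_h=0$. Then*

$$\mathbb E\max_h[a_h+P_nb_h]\le\mathbb E\max_h[a_h+P_nb_h-P_nc_h]+\max_hPc_h.$$

*Proof.* Fix an order on the indices. Let $\hat h$ be the first maximizer of $a_h+\frac1n\sum_lb_h(z_l)$, and let $\hat h_i$ be the first maximizer when the $i$th term is deleted.

If $c_{\hat h}(z_i)>0$, then $b_{\hat h}(z_i)=0$. Deleting the $i$th term then preserves the score of $\hat h$ and raises no other score, so $\hat h_i=\hat h$. Hence $c_{\hat h}(z_i)\le c_{\hat h_i}(z_i)$ in all cases. Since $\hat h_i$ is independent of $z_i$, we get $\mathbb EP_nc_{\hat h}\le\max_hPc_h$. Now evaluate the maximum on the right at $\hat h$. ∎

**Lemma 2.** *Let $\xi,\xi_1,\dots,\xi_k$ be i.i.d. and centered, with $\mathbb E|\sum_i\xi_i|\le A$ for some $A>0$. With $\tau=6A$,*

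$$k\,\mathbb E\big[1\wedge(\xi/\tau)^2\big]\le3,\qquad k\,\mathbb E\big[|\xi|\mathbf 1\{|\xi|>\tau\}\big]\le\tau.$$

*Proof.* Let $U=(\sum_i\xi_i^2)^{1/2}$. Symmetrization and Khintchine's inequality give $\mathbb EU\le2\sqrt2A\le\tau/2$, so $\Pr(U\le\tau)\ge1/2$. For $Y=\sum_i1\wedge(\xi_i/\tau)^2$, it follows that

$$\frac1{2e}\le\mathbb Ee^{-Y}\le e^{-(1-1/e)\mathbb EY},$$

and so $\mathbb EY\le3$. The events $\{|\xi_i|>\tau,\ \max_{l\ne i}|\xi_l|\le\tau\}$ are disjoint. Integrating $U$ over them gives $\tau/2\ge\frac k2\mathbb E[|\xi|\mathbf 1\{|\xi|>\tau\}]$. ∎

The next lemma is a one-sided version of the arguments of Ottaviani and Hoffmann-Jørgensen.

**Lemma 3.** *Let $\mathcal F$ be a countable class of nonnegative functions with $Pf\le t$, where $t>0$. Put $Z_k=\sup_f\sum_{i\le k}(Pf-f(z_i))$ and $Z^*=\max_{0\le k\le n}Z_k$. Then*

$$\Pr(Z^*>2t)\le13\Pr(Z_n>t).$$

*If moreover $\Pr(Z_n>t)\le1/30$, then $\mathbb EZ^*\le6t$.*

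*Proof.* At the first time $k$ with $Z_k>2t$, pick the first $f$ whose partial sum exceeds $2t$. By Theorem 5, its remaining terms sum to more than $-t$ with conditional probability at least $1/13$. This proves the first claim.

At that time $Z_k\le3t$, because $Z_k\le Z_{k-1}+t$. The supremum is subadditive and the later points are fresh. So for $j\ge0$,

$$\Pr\big(Z^*>3t(j+1)\big)\le\Pr(Z^*>2t)\Pr(Z^*>3tj).$$

Under the second hypothesis this gives $\Pr(Z^*>3tj)\le2^{-j}$. Summing over $j$ completes the proof. ∎

**Reduction to finite classes.** Suppose each member of a countable family of functions is restricted to a bounded, closed, convex subset of $L^2(P)$. The set of all such families is compact in the product of the weak topologies. A convex, norm-closed constraint on finitely many members is weakly closed. So if such constraints can be met on every finite subclass, they can be met simultaneously. Monotone convergence then passes bounds on expected maxima to the whole class.

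## Appendix B Proofs for Section 3

### B.1 Proof of Proposition 1

By monotone convergence we may assume that $\mathcal F$ is finite. Put $r_f=f-s_f$. Then

$$Pf-P_nf=(P-P_n)s_f+Pr_f+P_n(-r_f)_+-P_n(r_f)_+. \tag{6}$$

Symmetrization gives $\mathbb E\max_f|(P-P_n)s_f|\le2\mathcal R_n(\{s_f\})$. Dropping the last term of (6) proves the upper bound.

For the lower bound, apply Lemma 1 with $a_f=0$, $b_f=(-r_f)_+$ and $c_f=(r_f)_+$, and then use (6):

$$\mathbb E\max_fP_n(-r_f)_+\le\mathbb E\max_f(-P_nr_f)+\max_fP|r_f|\le\Delta_n(\mathcal F)+\mathcal E.\qquad∎$$

### B.2 Proof of Theorem 1

If $\Delta=0$, every $f$ vanishes almost everywhere and we take $s_f=0$. So let $D=n\Delta>0$. We will prove (3) with the additional bound $|s_f|\le CD$. By Appendix A, we may assume that $\mathcal F$ is finite. We may also add the zero function to $\mathcal F$. The only hypothesis used below is then

$$\mathbb E\max_f\Big[-\sum_{i=1}^nf(z_i)\Big]\le D.$$

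Let $Q=P\otimes P$. For $x=(z,z')$, put $f^\circ(x)=f(z)-f(z')$. Let $S=(x_1,\dots,x_n)$ be i.i.d. with law $Q$.

**Lemma 4** (Random subclass). *There is a subclass $\mathcal F_S\subseteq\mathcal F$ such that $\Pr(f\in\mathcal F_S)\ge3/4$ for every $f$ and, whenever $\mathcal F_S$ is nonempty,*

$$\mathbb E_\varepsilon\max_{f\in\mathcal F_S}\sum_i\varepsilon_if^\circ(x_i)\le8D.$$

*Proof.* Let $\zeta_i=z_i'$ if $\varepsilon_i=1$, and $\zeta_i=z_i$ otherwise. Define

$$\Phi_S(f)=\mathbb E_\varepsilon\max_{f'}\Big[-\sum_if'(\zeta_i)\Big]+\frac12\sum_i\big(f(z_i)+f(z_i')\big).$$

Since $-f(\zeta_i)=\frac12\varepsilon_if^\circ(x_i)-\frac12(f(z_i)+f(z_i'))$, we have

$$\mathbb E_\varepsilon\max_f\Big[\frac12\sum_i\varepsilon_if^\circ(x_i)-\Phi_S(f)\Big]=0.$$

Keeping a single $f$ in this maximum shows that $\Phi_S(f)\ge0$. The $\zeta_i$ are i.i.d. with law $P$ and $Pf=0$, so $\mathbb E\Phi_S(f)\le D$. Take $\mathcal F_S=\{f:\Phi_S(f)\le4D\}$ and apply Markov's inequality. ∎

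For $r>0$, define the truncated squared distances

$$\varphi_r^S(f,f')=\sum_{i=1}^n1\wedge\frac{(f^\circ(x_i)-f'^\circ(x_i))^2}{r^2},\qquad\varphi_r(f,f')=\mathbb E\varphi_r^S(f,f').$$

Both are nonincreasing in $r$, and their square roots satisfy the triangle inequality. Since $\mathbb E|\sum_if(z_i)|\le2D$, we have $\mathbb E|\sum_if^\circ(x_i)|\le4D$. Lemma 2 therefore gives

$$\varphi_{24D}(f,0)\le3,\qquad nQ\big[|f^\circ|\mathbf 1\{|f^\circ|>24D\}\big]\le24D. \tag{7}$$

For a probability measure $\mu$ on $\mathcal F$ and $k\ge0$, let

$$r_k^\mu(f)=\inf\Big\{r>0:\ \mu\{f':\varphi_r(f,f')\le40\cdot2^k\}\ge e^{-5\cdot2^k}\Big\},\qquad J_\mu(f)=\sum_{k\ge0}2^kr_k^\mu(f).$$

The radii $r_k^\mu(f)$ are nonincreasing in $k$. They are at most $24D$, because $\varphi_{24D}(f,f')\le12$ by (7).

**Lemma 5.** *There is an absolute constant $C_1$ such that $\int J_\mu\,d\mu\le C_1D$ for every $\mu$.*

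*Proof.* Define the empirical radii

$$r_k^S(f)=24D\wedge\inf\Big\{r>0:\ \mu\{f':\varphi_r^S(f,f')\le9\cdot2^k\}\ge e^{-2\cdot2^k}\Big\}.$$

We first show that, for every $S$,

$$\int_{\mathcal F_S}\sum_k2^kr_k^S(f)\,d\mu(f)\le CD. \tag{8}$$

By Lemma 4, Theorem 4 applies with $B=8D$ to the vectors $(f^\circ(x_i))_{i\le n}$, $f\in\mathcal F_S$. Write them as $a_f+b_f$, and let $d_k(f)$ denote the diameter appearing in that theorem. Put

$$\psi_f(r)=\sum_i1\wedge(b_{f,i}/r)^2,\qquad\theta_k(f)=\inf\{r>0:\psi_f(r)\le2^k\}.$$

If $r<\theta_k(f)$, then $2^k<\psi_f(r)$. Therefore

$$\sum_k2^k\theta_k(f)=\int_0^\infty\sum_k2^k\mathbf 1\{r<\theta_k(f)\}\,dr\le2\int_0^\infty\psi_f(r)\,dr=4\|b_f\|_1.$$

So $\rho_k(f)=2^{-k/2}d_k(f)+\theta_k(f)$ satisfies $\sum_k2^k\rho_k(f)\le CD$.

Let $B_k(f)=\{f'\in A_k(f):\theta_k(f')\le\theta_k(f)\}$. For $f'\in B_k(f)$ and $r>\rho_k(f)$, the triangle inequality gives

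$$\sqrt{\varphi_r^S(f,f')}\le\frac{d_k(f)}r+\sqrt{\psi_f(r)}+\sqrt{\psi_{f'}(r)}\le3\cdot2^{k/2}.$$

Thus $r_k^S(f)\le\rho_k(f)$ unless $\mu(B_k(f))<e^{-2\cdot2^k}$. In that case call $f$ exceptional at level $k$.

Within one cell, all exceptional functions lie in $B_k(f)$, where $f$ is an exceptional function with the largest $\theta_k$. The total exceptional mass is therefore at most $2^{2^k}e^{-2\cdot2^k}\le e^{-2^k}$. Exceptional functions contribute at most $24D\sum_k2^ke^{-2^k}$ to the left side of (8), which proves (8).

Now fix $f$, $k$ and $0<r<r_k^\mu(f)$. If $\varphi_r(f,f')>40\cdot2^k$, the Chernoff bound gives $\Pr(\varphi_r^S(f,f')\le9\cdot2^k)\le e^{-5\cdot2^k}$. The remaining $f'$ have $\mu$-mass less than $e^{-5\cdot2^k}$. Hence

$$\mathbb E\,\mu\{f':\varphi_r^S(f,f')\le9\cdot2^k\}\le2e^{-5\cdot2^k}.$$

By Markov's inequality, $r_k^S(f)\ge r$ with probability at least $1-2e^{-3}\ge3/4$. Combining this with $\Pr(f\in\mathcal F_S)\ge3/4$ yields

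$$r_k^\mu(f)\le2\,\mathbb E\big[r_k^S(f)\mathbf 1\{f\in\mathcal F_S\}\big].$$

Multiply by $2^k$, sum over $k$, integrate against $\mu$, and apply (8). ∎

**Lemma 6.** *There are maps $\pi_k:\mathcal F\to\mathcal F$ and radii $r_k(f)>0$, for $k\ge0$, with the following properties.*

1. *$\pi_0f=0$ and $r_0(f)=49D$. The map $\pi_k$ takes at most $e^{6\cdot2^k}$ values, and $r_k$ takes at most $49\cdot4^k$ values.*
2. *$r_k(f)$ is nonincreasing in $k$, and $\sum_k2^kr_k(f)\le CD$.*
3. *$\varphi_{r_k(f)}(f,\pi_kf)\le160\cdot2^k$.*

*Proof.* Consider the vectors $J_\mu\in\mathbb R^{\mathcal F}$, where $\mu$ has full support. We claim that some finite convex combination $\sum_j\alpha_jJ_{\mu_j}$ has all coordinates below $2C_1D$.

If not, separating their convex hull from that open orthant gives a probability measure $\nu$ with $\int J_\mu\,d\nu\ge2C_1D$ for every such $\mu$. Take $\mu=\frac23\nu+\frac13\mathrm{Unif}(\mathcal F)$. Lemma 5 gives $\int J_\mu\,d\nu\le\frac32C_1D$, a contradiction.

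Let $\bar\mu=\sum_j\alpha_j\mu_j$. For $k\ge1$, let $r_k(f)$ be the smallest integer multiple of $4^{-k}D$ that strictly exceeds $2\sum_j\alpha_jr_k^{\mu_j}(f)$. These radii are at most $49D$, and they are nonincreasing because the grids are nested. This gives property 2 and the count of the radii.

By Markov's inequality, the indices $j$ with $r_k^{\mu_j}(f)<r_k(f)$ have total weight at least $1/2$. Hence the ball

$$U_f=\{f':\varphi_{r_k(f)}(f,f')\le40\cdot2^k\}$$

has $\bar\mu$-mass at least $\frac12e^{-5\cdot2^k}\ge e^{-6\cdot2^k}$.

Go through $\mathcal F$ in increasing order of $r_k(f)$, selecting $f$ whenever $U_f$ is disjoint from all previously selected balls. At most $e^{6\cdot2^k}$ functions are selected. Every $U_f$ meets the ball of some selected function $\pi_kf$ with $r_k(\pi_kf)\le r_k(f)$. The triangle inequality gives property 3 for $k\ge1$, and (7) gives it for $k=0$. ∎

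*Proof of Theorem 1.* Fix $f$, and abbreviate $f_k=(\pi_kf)^\circ$ and $r_k=r_k(f)$. Define functions on $\mathcal Z^2$ by

$$u_{f,k}=(f_{k+1}-f_k)\,\mathbf 1\{|f_{j+1}-f_j|\le2r_j\text{ for all }j\le k\},\qquad u_f=\sum_{k\ge0}u_{f,k}.$$

By Lemma 6 and the triangle inequality,

$$|u_{f,k}|\le2r_k,\qquad nQu_{f,k}^2\le4r_k^2\,\varphi_{2r_k}(\pi_{k+1}f,\pi_kf)\le C2^kr_k^2. \tag{9}$$

In particular the series converges uniformly, and $|u_f|\le CD$.

*Complexity of the simple part.* The pair $(u_{f,k},r_k)$ is determined by $(\pi_jf,r_j(f))_{j\le k+1}$. It therefore takes at most $e^{C2^k}$ values as $f$ varies. By (9) and Bernstein's inequality, for $t\ge1$,

$$\Pr\Big(\Big|\sum_i\varepsilon_iu_{f,k}(x_i)\Big|\ge Ct2^kr_k\Big)\le2e^{-t2^k}. \tag{10}$$

The same tail bound holds for $\sqrt n\,\mathbb G(u_{f,k})$, where $\mathbb G$ is now the Gaussian process on $L^2(Q)$. When $t$ exceeds an absolute constant, the union of these events over all $k$ and all pairs has probability at most $e^{-t/2}$. Sum over $k$, use property 2 of Lemma 6, and integrate in $t$. This gives

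$$\mathbb E\max_f\Big|\sum_i\varepsilon_iu_f(x_i)\Big|+\sqrt n\,\mathbb E\max_f|\mathbb G(u_f)|\le CD. \tag{11}$$

*Approximation error.* Let $k^*(x)$ be the first $k$ with $|f^\circ(x)-f_k(x)|>r_k$. By property 3, $nQ(k^*=k)\le160\cdot2^k$. For $j\le k^*-2$ we have $|f_{j+1}-f_j|\le r_{j+1}+r_j\le2r_j$, so the corresponding terms of $u_f$ telescope. There are three cases.

- If $k^*=\infty$, then $u_f=\lim_kf_k=f^\circ$.
- If $1\le k^*<\infty$, then $|f^\circ-u_f|\le3\sum_{j\ge k^*-1}r_j$.
- If $k^*=0$, then $|f^\circ|>49D$ and $|f^\circ-u_f|\le|f^\circ|+2\sum_jr_j$.

Using (7) in the last case,

$$nQ|f^\circ-u_f|\le24D+C\sum_{k\ge0}2^k\sum_{j\ge(k-1)_+}r_j\le24D+C\sum_j2^jr_j\le CD. \tag{12}$$

*Conclusion.* Put $s_f(z)=\int u_f(z,z')\,dP(z')$. Since $\int f^\circ(z,z')\,dP(z')=f(z)$, Jensen's inequality turns (11) and (12) into the $L^1$ and Rademacher bounds in (3). Integrating out $z'$ is a linear contraction in $L^2$, so the Sudakov–Fernique inequality gives the width bound. Proposition 1 then gives (4).

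The first inequality in (5) is (2). For the second, which is trivial if the gap is infinite, take $f_h=\ell_h-L(h)$ and $g_h=L(h)+f_h\wedge s_{f_h}$. Then $P(\ell_h-g_h)\le P|f_h-s_{f_h}|\le C\Delta$. Also $f\wedge s_f=s_f-(s_f-f)_+$, so

$$\mathcal R_n(\{g_h-L(h)\})\le\mathcal R_n(\{s_f\})+\mathbb E\sup_fP_n(s_f-f)_+\le C\Delta.\qquad∎$$

### B.3 Proof of Theorem 2

(a) By symmetrization and Theorem 6, $\sup_h|(P_n-P)\bar g_h|\le C$ with probability at least $1-\delta$. On this event, $(\hat L_n(h)-L(h))/\Gamma(h)\ge P_n\bar g_h\ge-1-C$ for all $h$.

(b) Put $\Gamma'=\Gamma+pL/n$ and $f_h=\ell_h/\Gamma'(h)$, so that $Pf_h\le n/p$. If $p\ge n$, then $g_h=0$ is a certificate for $\Gamma'$. So assume $p<n$, and write $\xi_h=f_h-Pf_h$. Lemma 3 with $t=n$ gives

$$\Pr(Z^*>2n)\le13\delta,\qquad\Delta_n(\{\xi_h\})\le6. \tag{13}$$

We next bound the tails of each $\xi_h$. Let $q=\max\{1,\lfloor p/6\rfloor\}$ and $k=\lfloor n/q\rfloor$. Then $p/12\le q\le p$ and $k\ge n/(2q)$. We claim that

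$$\Pr\Big(-\sum_{i\le k}\xi_h(z_i)>\frac{2n}q\Big)\le\frac1{30}.$$

For $q=1$ this follows from validity. If it failed for some $q\ge2$, then $q$ independent blocks of length $k$ would give

$$\Pr(Z^*>2n)>30^{-q}\ge13e^{-6q}\ge13\delta,$$

contradicting (13).

Apply Lemma 3 to the single function $f_h$, with sample size $k$ and $t=2n/q$. It gives $\mathbb E|\sum_{i\le k}\xi_h(z_i)|\le24n/q$. Let $\tau=144n/q$, and let $\chi$ be the projection of $\mathbb R$ onto $[-\tau,\tau]$. By Lemma 2,

$$P\chi(\xi_h)^2\le3\tau^2/k\le Cn/p,\qquad P|\xi_h-\chi(\xi_h)|\le\tau/k\le C.$$

Let $s_h$ be the functions given by Theorem 1 for the class $\{\xi_h\}$, and set $\bar g_h=\chi(\xi_h\wedge s_h)$. Since $\xi_h\ge-n/p\ge-\tau$, we have $\bar g_h\le\xi_h$. Moreover,

$$0\le\chi(\xi_h)-\bar g_h\le2\tau\wedge|\xi_h-s_h|.$$

It follows that $P\bar g_h\ge-C$, that $|\bar g_h|\le Cn/p$, and that

$$P\bar g_h^2\le2P\chi(\xi_h)^2+4\tau P|\xi_h-s_h|\le Cn/p.$$

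The contraction principle gives $\mathcal R_n(\{\bar g_h\})\le2\mathcal R_n(\{\xi_h\wedge s_h\})\le C$. So $g_h=L(h)+\Gamma'(h)\bar g_h$ is a certificate for $C\Gamma'$. ∎

*Proof of Corollary 1.* Whenever $\hat L\le L$,

$$\sqrt L\,\big(\sqrt L-\sqrt{\hat L}\big)\le L-\hat L\le2\sqrt L\,\big(\sqrt L-\sqrt{\hat L}\big).$$

So the gap bound $R\sqrt L$ implies (1), and (1) implies the gap bound $2R\sqrt L$. Apply Theorem 2. ∎

## Appendix C Proofs for Section 4

*Proof of Corollary 2.* Apply the construction of Appendix B.2 to $f=\ell_h-L(h)$. Then $s_f=\sum_k\bar u_{f,k}$, where $\bar u_{f,k}(z)=\int u_{f,k}(z,z')\,dP(z')$. These increments obey the same counting bound as $u_{f,k}$, and the same uniform and second moment bounds (9).

As in (10), for a large absolute constant $C$, the distinct events $\{(P-P_n)\bar u_{f,k}\ge C2^kr_k(f)/n\}$ have total probability at most $1/4$. Outside them, $(P-P_n)s_f\le C\Delta$ for all $f$.

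The functions $(s_f-f)_+$ are bounded because $\ell_h\ge0$. Apply Theorem 8 to these functions together with the constant function $\Delta$. By (4), outside events of the required form with total probability at most $1/2$, we have $P_n(s_f-f)_+\le C\Delta$ for all $f$. Now use (6) and (3). ∎

*Proof of Corollary 3.* Let $f_w=\ell_w-L(w)$ and $\lambda=c_0\mathbb E|\xi|$, and write $\|u\|_\Sigma=\|\Sigma^{1/2}u\|_2$. The difference $f_w-f_{w'}$ equals $-2\xi\langle w-w',x\rangle$ plus a function of $x$. Since $\xi$ is centered, $\mathbb E|\xi-t|\ge\frac12\mathbb E|\xi|$ for all $t$. Conditioning on $x$ gives

$$P|f_w-f_{w'}|\ge\lambda\|w-w'\|_\Sigma.$$

The claim is now trivial if $\lambda=0$, or if the one-sided gap $\Delta$ is zero or infinite. Otherwise let $C_0$ be the constant in (3), put $\rho=4C_0\Delta/\lambda$, and let $\mathcal K_0\subseteq\mathcal K$ be a maximal $\rho$-separated set for $\|\cdot\|_\Sigma$. For distinct $w,w'\in\mathcal K_0$,

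$$\|s_{f_w}-s_{f_{w'}}\|_{L^2(P)}\ge\lambda\|w-w'\|_\Sigma-2C_0\Delta\ge\tfrac\lambda2\|w-w'\|_\Sigma.$$

The Sudakov–Fernique inequality and (3) give

$$\mathbb E\sup_{w\in\mathcal K}\langle H,\Sigma^{1/2}w\rangle\le\mathbb E\max_{w\in\mathcal K_0}\langle H,\Sigma^{1/2}w\rangle+\rho\sqrt d\le\frac{C_0\Delta}\lambda\big(2\sqrt n+4\sqrt d\big).\qquad∎$$

## Appendix D Proofs for Section 5

### D.1 Bounded Classes

**Lemma 7.** *Suppose the functions in $\mathcal F$ take values in $[0,1]$, and let $1/\eta\ge2$ be an integer. If $m\ge C\eta^{-8}n$, then $\mathrm{Sym}_m(\phi)\le\mathrm{Dev}_n(\phi)+20\eta$.*

*Proof.* **Step 1: reductions.** By Appendix A we may take $\mathcal F$ finite. Round each function down to a multiple of $\eta$. This raises $\mathrm{Dev}_n$ by at most $\eta$, and minorants of the rounded functions are minorants of the original ones. Each function value now has entropy at most $\Lambda=\log(1+1/\eta)>1$. Set

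$$n_1=n/\eta^2,\qquad\alpha=\eta/2,\qquad T=n_1/\alpha,\qquad N=\lceil T\Lambda/\eta^2\rceil,\qquad M=\lceil4N\Lambda/\eta^2\rceil.$$

Then $2M\le C\eta^{-8}n$. Both $\mathrm{Dev}$ and $\mathrm{Sym}$ are nonincreasing in the sample size, by Jensen's inequality applied to leave-one-out averages. So we may take $m=2M$.

The signs can be made exactly balanced by flipping at most $\sqrt m/2$ of them in expectation. This changes the expected supremum by at most $2/\sqrt m\le\eta$. It therefore suffices to find $0\le g_f\le f$ with

$$\mathbb E\max_f\Big[\phi_f-Pg_f+\frac1M\sum_{i\le M}\big(g_f(v_i')-g_f(v_i)\big)\Big]\le\mathrm{Dev}_n(\phi)+18\eta,$$

where all $v_i,v_i'$ are i.i.d. with law $P$.

The left side is a supremum over randomized selections $F\in\mathcal F$ that depend on the two samples. The objective is affine in the law of the selection. It is also affine and weakly continuous in $(g_f)$, which ranges over a weakly compact convex set. By the minimax theorem, we may fix $F$ first.

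After randomly permuting each sample, we may assume that the joint law of $(F,v,v')$ is invariant under permutations of $v$ and of $v'$. Our goal is then to find minorants with

$$\mathbb E\big[\phi_F-Pg_F+g_F(v_1')-g_F(v_1)\big]\le\mathrm{Dev}_n(\phi)+18\eta. \tag{14}$$

**Step 2: the minorants.** Independently of everything else, let $w_1,w_2,\dots$ be i.i.d. with law $P$, and let $J$ be uniform on $\{0,\dots,N-1\}$. Write $\Pi_j=(w_l,F(w_l))_{l\le j}$. For $1\le i\le T$, let

$$\mathcal A_i=\sigma\big(J,\ \Pi_{J+i-1},\ (v_l,F(v_l))_{l<i}\big).$$

Define

$$\tilde F(z)=\min\{t:\Pr(F(z)\le t\mid\mathcal A_1)\ge2\eta\},\qquad g_f(z)=\mathbb E\big[f(z)\wedge\tilde F(z)\mid F=f\big].$$

If $\Pr(F=f)=0$, set $g_f=0$. Given $F$, the function $\tilde F$ is independent of both samples. So we may replace $g_F$ by $F\wedge\tilde F$ in (14). By the definition of $\tilde F$,

$$\mathbb EP(\tilde F-F)_+\le2\eta. \tag{15}$$

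**Step 3: unrevealed sample points remain nearly fresh.** We use the following standard fact. If $X_1,\dots,X_b$ are independent and $Y$ is discrete, then $\sum_lI(X_l;Y)\le H(Y)$.

The $\sigma$-field $\mathcal A_i$ is generated by $J$, by the revealed points, and by at most $N+2T$ values of $F$. The first two of these are independent of $(v_i,\dots,v_M)$. Conditioning on them and using exchangeability gives

$$I(v_i;\mathcal A_i)\le\frac{(N+2T)\Lambda}{M-T}\le\eta^2.$$

Let $Q_i$ be the conditional law of $v_i$ given $\mathcal A_i$. By Pinsker's inequality,

$$\mathbb E\,\mathrm{TV}(Q_i,P)\le\eta. \tag{16}$$

The same bound holds for the law of $v_1'$ given $\mathcal A_1$. Together with (15), this gives

$$\mathbb Eg_F(v_1')\le\mathbb E\tilde F(v_1')\le\mathbb EP\tilde F+\eta\le\mathbb EPg_F+3\eta. \tag{17}$$

**Step 4: low values remain available.** Let $p_i(z)=\Pr(F(z)\le\tilde F(z)\mid\mathcal A_i)$, so that $p_1\ge2\eta$. We claim that

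$$\mathbb E\,P\{z:p_i(z)<\eta\}\le12\eta. \tag{18}$$

Let $w$ be another independent point and let $\Xi=(v_l,F(v_l))_{l\le T}$. Put

$$e(j)=H(F(w)\mid w,\Pi_j),\qquad e'(j)=H(F(w)\mid w,\Pi_j,\Xi).$$

With $Y=(F(w_l))_{l\le N}$, the chain rule gives

$$\sum_{j<N}\big(e(j)-e'(j)\big)=I(Y;\Xi\mid w_1,\dots,w_N)\le T\Lambda+I(Y;v_1,\dots,v_T\mid w_1,\dots,w_N).$$

The sample $v$ contains $\lfloor M/T\rfloor$ independent, exchangeable blocks of length $T$. So the last term is at most $N\Lambda/\lfloor M/T\rfloor\le T\Lambda$. Since $0\le e'\le\Lambda$, shifting the argument of $e'$ by $T$ changes its sum by at most $T\Lambda$. Therefore

$$I(F(w);\mathcal A_i\mid w,\mathcal A_1)\le\frac1N\sum_{j<N}\big(e(j)-e'(j+T)\big)\le\frac{3T\Lambda}N\le3\eta^2.$$

By data processing, the left side is at least $\mathbb E\int\mathrm{kl}(p_i\,\|\,p_1)\,dP$, where $\mathrm{kl}$ is the binary relative entropy. Where $p_i<\eta$, we have

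$$\mathrm{kl}(p_i\,\|\,p_1)\ge\frac{(p_1-p_i)^2}{2p_1}\ge\frac{p_1}8\ge\frac\eta4.$$

This proves (18).

**Step 5: a new sample.** We generate $u_1,\dots,u_T\in\mathcal Z\cup\{\emptyset\}$ using independent auxiliary randomness, and we set $f(\emptyset)=0$ for all $f$. At trial $i$, toss a fair coin.

- On heads, output $u_i=v_i$ with probability $\eta\,\mathbf 1\{F(v_i)<\tilde F(v_i)\}$.
- On tails, let $z=w_{J+i}$, and output $u_i=z$ with probability

$$\eta\,(1-a_i(z))\cdot\begin{cases}\mathbf 1\{F(z)\le\tilde F(z)\}/p_i(z)&\text{if }p_i(z)\ge\eta,\\1&\text{otherwise.}\end{cases}$$

Here $a_i(z)=\Pr(F(v_i)<\tilde F(v_i)\mid\mathcal A_i,\ v_i=z)$, in any version with values in $[0,1]$. If nothing is output, put $u_i=\emptyset$.

The point $w_{J+i}$ is independent of $(\mathcal A_i,F)$. So, on $\mathcal Z$, the conditional law of $u_i$ given $\mathcal A_i$ is

$$\alpha\,\big[a_i\,dQ_i+(1-a_i)\,dP\big].$$

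Its total variation distance from $\nu=\alpha P+(1-\alpha)\delta_\emptyset$ is at most $\alpha\,\mathrm{TV}(Q_i,P)$.

The earlier outputs are functions of $\mathcal A_i$ and the earlier auxiliary randomness, and conditioning on that randomness does not change this law. By (16) and sequential maximal coupling, $(u_i)$ can be coupled with an i.i.d. sequence $(u_i^*)$ of law $\nu$ so that the expected number of disagreements is at most $T\alpha\eta=n_1\eta$.

The number $K$ of nonempty $u_i^*$ is binomial with mean $n_1$, so $\mathbb E(n_1-K)_+\le\sqrt{n_1}\le n_1\eta$. Discard surplus points or add fresh ones to obtain exactly $n_1$ i.i.d. points. Since $0\le f\le1$, we conclude that

$$\mathbb E\Big[\phi_F-\frac1{n_1}\sum_{i\le T}F(u_i)\Big]\le\mathbb E\max_f\Big[\phi_f-\frac1{n_1}\sum_{i\le T}f(u_i)\Big]\le\mathrm{Dev}_{n_1}(\phi)+2\eta\le\mathrm{Dev}_n(\phi)+2\eta. \tag{19}$$

On the other hand, the construction gives

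$$\frac1\alpha\mathbb E[F(u_i)\mid\mathcal A_i]\le\mathbb E\big[F(v_i)\mathbf 1\{F(v_i)<\tilde F(v_i)\}\mid\mathcal A_i\big]+\int(1-a_i)\tilde F\,dP+P\{p_i<\eta\}.$$

Replacing $P$ by $Q_i$ in the integral costs at most $\mathrm{TV}(Q_i,P)$. After that replacement, the first two terms sum to $\mathbb E[(F\wedge\tilde F)(v_i)\mid\mathcal A_i]$. By (16), (18) and exchangeability,

$$\frac1\alpha\mathbb EF(u_i)\le\mathbb Eg_F(v_1)+13\eta.$$

Since $n_1=\alpha T$, inserting this into (19) gives $\mathbb E[\phi_F-g_F(v_1)]\le\mathrm{Dev}_n(\phi)+15\eta$. Adding (17) proves (14). ∎

### D.2 Proof of Theorem 3

For any minorants, symmetrization with a ghost sample $(z_i')$ gives

$$\mathrm{Dev}_m(\phi)\le\mathbb E\sup_f\Big[\phi_f-Pg_f+\frac1m\sum_i\varepsilon_i\big(g_f(z_i')-g_f(z_i)\big)\Big].$$

Splitting the bracket into two halves with the same law proves the first inequality.

For the second, let $B=\kappa/\gamma$. On each finite subclass, apply Lemma 1 with $a_f=\phi_f-B$, $b_f=(B-f)_+$ and $c_f=(f-B)_+$. It shows that replacing every $f$ by $f\wedge B$ raises $\mathrm{Dev}_n(\phi)$ by at most

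$$\sup_fP(f-B)_+\le\frac\kappa{4B}=\frac\gamma4.$$

Now apply Lemma 7 to the functions $(f\wedge B)/B$ and the numbers $\phi_f/B$, with $1/\eta=\lceil40\kappa/\gamma^2\rceil$. After rescaling, its error is $20\eta B\le\gamma/2$. Finally, a minorant of $f\wedge B$ is a minorant of $f$. ∎

*Proof of Corollary 4.* Let $Z_k=\sup_h[\phi_h-P_kf_h]$. For a finite class with maximizer $\hat h$, resampling $z_i$ as $z_i'$ lowers $Z_k$ by at most $f_{\hat h}(z_i')/k$. Theorem 7 therefore applies with $v=\kappa/k$, and its conclusions pass to countable classes by monotone limits.

(a) The rate (1) says exactly that $Z_n\le0$. By Cantelli's inequality, $\Pr(Z_n\le0)\ge1/2$ implies $\mathrm{Dev}_n(\phi)=\mathbb EZ_n\le\sqrt{\kappa/n}$. Apply Theorem 3.

(b) The first inequality of Theorem 3 holds for every $m$, so $\mathbb EZ_m\le\gamma'$. Hence $Z_m\le\beta^2$ with probability at least $1-\delta$. On this event,

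$$\sqrt{\hat L_m(h)/L(h)}\ge\sqrt{\phi_h}-\beta\ge1-\beta-R(h)/\sqrt{L(h)}\qquad\text{for all }h.\qquad∎$$

### D.3 Proof of Proposition 2

Every classifier errs once at each location $j$ that occurs exactly twice with opposite labels. For $n\le d/2$, the expected number of such locations is

$$\binom n2\frac1{2d}\Big(1-\frac1d\Big)^{n-2}\ge\frac{n(n-1)}{8d}.$$

This proves the first claim.

For the second, fix minorants and write $g_h(j,y)=a_h(j)+y\,c_h(j)$. A given sample point has an unrepeated location with probability $\pi=(1-1/d)^{m-1}\ge1/2$. Select a random classifier $h$ as follows. At each unrepeated location $j_i$, with probability $1/(2\pi)$, set $h(j_i)=-\varepsilon_iy_i$. Choose all remaining values of $h$ independently and uniformly.

Then $h$ is independent of the locations. Conditionally on $h$ and the locations, $\varepsilon_i$ has mean zero. The product $\varepsilon_iy_i$ has conditional mean $-h(j_i)/(2\pi)$ if $j_i$ is unrepeated, and mean zero otherwise. So, for an independent uniform $j$,

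$$\mathbb E\Big[-Pg_h+\frac2m\sum_i\varepsilon_ig_h(j_i,y_i)\Big]=-\mathbb E\big[a_h(j)+h(j)c_h(j)\big]=-\mathbb E\,g_h(j,h(j))\ge0.$$

The last inequality holds because $g_h\le\ell_h$ and $\ell_h(j,h(j))=0$. ∎
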